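# The Least Order of Robust Error-Feedback Regulators on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A left invariant system on a $d$-dimensional matrix Lie group has to track a right invariant exosystem whose velocity comes from linear oscillators. We determine how many states a regulator needs if it reads only the relative error and must tolerate an unknown constant input gain matrix near the identity. Let all velocity components contain the same $q\ge2$ modes, with free amplitudes and phases. For semisimple groups, for $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$, and for every group when $q\ge 8d^2$, the answer is $dq+d^2-\dim\operatorname{Der}\mathfrak g$, where $\operatorname{Der}\mathfrak g$ is the derivation algebra. A locally Lipschitz regulator with fewer states has a zero-error solution only for a null set of gains and references. A smooth regulator with that many states achieves local exponential tracking for almost all gains and references within a prescribed velocity bound, including unbounded trajectories. On $\mathrm{SO}(3)$ we find the least order for every harmonic exosystem. Outside three elementary families, the same number applies to a rigid body of unknown inertia when the error and its rate are measured.

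## 1 Introduction

In linear output regulation the cost of robustness is known exactly. If $d$ outputs have to follow signals with $q$ modes, a robust regulator must contain $d$ copies of those modes [5], and for a stable plant without resonant zeros these $dq$ states suffice [6]. For nonlinear plants the regulator must generate every input that can be needed in steady state [7]. Marconi and Praly [8] obtained lower bounds on its dimension from the observable part of the generator of these inputs. Natarajan and Weiss [9] constructed local regulators of minimal order for a class of stable single-input plants. Finite-dimensional smooth regulators cannot in general tolerate unstructured perturbations [10]. For time-varying linear plants, even parametric uncertainty can defeat linear internal models [11], although adaptive ones may succeed [12].

Output regulation on matrix Lie groups was treated by Mahony, Hamel and Marconi [4] for constant reference velocities. De Marco, Marconi, Hamel and Mahony [1] extended it to velocities generated by oscillators; see also [2,3]. The regulator of [1] has as many states as the oscillator. It uses the absolute state of the plant and an exact model, and its analysis assumes a bounded reference. A simulation in [1] shows a residual error when the inertia is perturbed, and robustness is left there as an open problem.

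This paper finds how small a robust error-feedback regulator can be in that setting. With $q\geq 2$ modes per component and an unknown input gain, the least orders on the groups that motivate [1] are as follows.

| Group | Linear count $dq$ | Least order |
|---|---|---|
| $\mathrm{SE}(2)$ | $3q$ | $3q+5$ |
| $\mathrm{SO}(3)$ | $3q$ | $3q+6$ |
| $\mathrm{SE}(3)$ | $6q$ | $6q+29$ |
| $\mathrm{SL}(3)$ | $8q$ | $8q+56$ |

The extra states are needed however small the uncertainty is. An unknown gain changes the structure constants of the group as seen from the input, and we prove that the steady-state input locally determines these constants. The regulator must therefore hold a model of the Lie bracket as well as a model of the oscillators.

The link between order and observability rank is due to [8]. Our main contribution is to compute this rank on Lie groups, which to our knowledge has not been done before. We also show that it is attained with no additional stabilising states and no compactness assumption.

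Section 2 formulates the problem, and Section 3 proves the general result. Section 4 treats arbitrary harmonic exosystems on $\mathrm{SO}(3)$, first with velocity input and then with torque input. Section 5 gives examples.

## 2 Notation and Problem Formulation

### 2.1 Notation and basic facts

Let $\mathbf G$ be a matrix Lie group whose Lie algebra $\mathfrak g$ has dimension $d$ and carries a fixed inner product. For $D\in\operatorname{End}\mathfrak g$ put
$$\partial D(a,b)=[Da,b]+[a,Db]-D[a,b].$$
The kernel of $\partial$ is $\operatorname{Der}\mathfrak g$, and it contains every $\operatorname{ad}_a$. We write $a\cdot z$ for the action of $a\in\mathfrak g$ on an element $z$ of a module. The map $\partial:\operatorname{End}\mathfrak g\to\operatorname{Hom}(\Lambda^2\mathfrak g,\mathfrak g)$ commutes with the natural actions. *Generic* means outside a proper algebraic subset.

### 2.2 Problem formulation

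The plant is
$$\dot X=X\,(MU),\qquad X\in\mathbf G,\quad U\in\mathfrak g, \tag{1}$$
where $M\in\operatorname{End}\mathfrak g$ is constant and unknown, with $\|M-I\|<1/2$. The case $M=I$ is the plant of [1]. The exosystem is that of [1]:
$$\dot X_d=vX_d,\qquad v=Cw\in\mathfrak g,\qquad \dot w=Sw,\qquad S=-S^\top . \tag{2}$$
We take $(C,S)$ observable and $w\in\mathbb R^m$, $m\geq1$. The space $\mathcal V$ of signals $v(\cdot)$ is then identified with $\mathbb R^m$.

The exosystem is *full with $q$ modes* if $\mathcal V$ consists of all $\mathfrak g$-valued solutions of $\mathsf P(d/dt)v=0$, where $\mathsf P$ is a real monic polynomial with $q$ simple roots, all on the imaginary axis. In that case $m=dq$. A constant counts as one mode and a sinusoid as two.

The error is $E=X^{-1}X_d$, and the measurements are $y_i=E\mathring y_i$ for known vectors $\mathring y_i$. The constant offset allowed in [1] can be absorbed into $X_d$. We keep the measurement assumption of [1].

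**Assumption 1.** The function $\sum_i|\mathring y_i-E\mathring y_i|^2$ has an isolated zero at $E=I$.

The orbit map $E\mapsto y$ is then an immersion, so near $E=I$ the vector $\log E$ is a smooth function of $y$.

A *regulator of order $N$* is a system
$$\dot\xi=F_1(\xi,y),\qquad U=F_2(\xi,y), \tag{3}$$
with $\xi$ in an $N$-dimensional manifold and $F_1,F_2$ locally Lipschitz. A *scenario* is a triple $(M,X_d(0),w(0))$. A *steady state* for a scenario is a closed-loop solution on $t\ge0$ with $E\equiv I$. It is *attractive* if all solutions with nearby initial plant and regulator states exist for $t\geq 0$ and satisfy $E\to I$ exponentially.

We say that the **least order** is $N_*$ if both of the following hold.

- **(L)** A regulator of order less than $N_*$ has steady states only for a null set of scenarios.
- **(U)** For every $\bar w>0$, some smooth regulator of order $N_*$ has an attractive steady state in all scenarios with $|w(0)|\le\bar w$, outside a closed null set.

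In particular, (L) excludes every open set of scenarios, however small.

## 3 A General Result on the Least Order

**Theorem 1.** *Consider (1) and (2) under Assumption 1, and let the exosystem be full with $q\ge2$ modes. Suppose that either*

*(a) $\mathfrak g$ is semisimple, $\mathfrak{se}(2)$ or $\mathfrak{se}(3)$, or*

*(b) $\mathfrak g$ is arbitrary and $q\ge8d^2$.*

*Then the least order is*
$$N_*=dq+d^2-\dim\operatorname{Der}\mathfrak g .$$

To interpret the formula, put $\zeta_j=M^{-1}\operatorname{Ad}_{X_d}^{-1}v^{(j)}$. The input needed in steady state is $\zeta_0$, and
$$\dot\zeta_j=\zeta_{j+1}-\mu(\zeta_0,\zeta_j),\qquad \mu(a,b)=M^{-1}[Ma,Mb].$$
The polynomial $\mathsf P$ closes this system at $j=q-1$. The bracket $\mu$ ranges over an open part of an orbit of dimension $d^2-\dim\operatorname{Der}\mathfrak g$, which is zero exactly when $\mathfrak g$ is abelian. The theorem says that none of these coordinates can be saved. For constant velocities ($q=1$) the bracket drops out, and Proposition 1 below gives $N_*=d$.

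**Remark 1.** On a compact group, asymptotic tracking with a bounded regulator state already implies that a steady state exists. Indeed, (2) is then distal, meaning that distinct trajectories stay a positive distance apart. Orbit closures of distal flows on compact spaces are minimal [17]. Hence the exosystem state returns to its initial value in the limit along some sequence $t_n\to\infty$. If $E\to I$ and $\xi$ stays in a compact set, any limit point of $\xi(t_n)$ starts a steady state.

**Remark 2.** The proof of (L) allows $F_1,F_2$ to depend continuously on time. Consequently, an absolute sensor for $X$ cannot reduce the order if the regulator must have steady states on an open set of scenarios under all sufficiently small smooth sensor errors. For scenarios near a given one, these errors can be chosen to make the sensor readings coincide on $[0,1]$. An exact absolute sensor is not covered.

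We first reduce the problem to a rank computation. In steady state $U$ must equal the output of
$$\dot B=-B\operatorname{ad}_v,\qquad \dot w=Sw,\qquad u=Bv, \tag{4}$$
where $B=M^{-1}\operatorname{Ad}_{X_d}^{-1}$. Let $\phi_t$ be the flow of (4) on $\mathrm{GL}(\mathfrak g)\times\mathbb R^m$, and let $u_p(\cdot)$ be the output from the initial point $p$. Let $\mathcal K_p$ be the space of tangent vectors at $p$ along which the first variation of $u_p(\cdot)$ vanishes identically.

**Proposition 1.** *Under Assumption 1, for every $\mathbf G$ and every exosystem (2), the least order is $N_*=\max_p\operatorname{codim}\mathcal K_p$.*

The design in the proof combines the high-gain internal model structure of [13] with an observability Gramian used as a Riemannian metric, as in [14].

*Proof.* The output is analytic in $t$, and its derivatives at $0$ are polynomials in $p$. By Hilbert's basis theorem there is an $n$ such that
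$$\Phi(p)=(u_p(0),\dots,u_p^{(n)}(0))$$
determines $u_p(\cdot)$ and satisfies $\ker d\Phi_p=\mathcal K_p$ for all $p$. Let $N_*$ be the maximal rank of $\Phi$.

The set of points of maximal rank is invariant under $\phi_t$ and under left multiplication of $B$. It therefore equals $\mathrm{GL}(\mathfrak g)\times\mathcal U$ for a generic set $\mathcal U$. The complement of $\mathcal U$ is closed and invariant, so it is invariant under the compact group $\overline{\{e^{tS}\}}$. Thus every orbit in $\mathcal U$ has compact closure in $\mathcal U$.

*Step 1: the lower bound.* Near a point of maximal rank, some $N_*$ evaluations of components of $u_p$ at times in $[0,1]$ form a submersion into $\mathbb R^{N_*}$. Apply the same evaluations to the output of (3) with $y\equiv\mathring y$. This gives a locally Lipschitz function of $\xi(0)$, whose image is null if $N<N_*$. Preimages of null sets under submersions are null, and the map from scenarios to $p$ is a submersion. A countable covering proves (L).

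*Step 2: an internal model of order $N_*$.* By the rank theorem, $\Phi$ maps a small neighbourhood of a point $p$ of maximal rank onto an analytic $N_*$-dimensional submanifold. Let $\pi(p)$ be the germ of this submanifold at $\Phi(p)$, and let $\Xi$ be the set of these germs, with the submanifolds as charts. The identity theorem makes $\Xi$ Hausdorff. It is second countable because $\pi$ is a surjective submersion.

The image under $d\Phi_p$ of the vector field (4) depends only on $\Phi(p)$. Hence (4) descends to a system $\dot\xi=f(\xi)$, $u=h(\xi)$ on $\Xi$, with complete flow $\psi_t$.

For $\lambda>2$, the form
$$W=\int_{-1}^0e^{\lambda s}\,d(h\circ\psi_s)^\top d(h\circ\psi_s)\,ds$$
is positive definite on $\Xi$. Put $L=W^{-1}dh^\top$, let $L'$ be its Lie derivative along $f$, and set
$$\rho=1+|h|^2+\operatorname{tr}(L^\top WL)+\operatorname{tr}(L'^\top WL'),\qquad k=k_0\rho^3 .$$
With $\sigma=\log E$, the regulator is
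$$\dot\xi=f(\xi)+k(\xi)L(\xi)\sigma,\qquad U=h(\xi)+k(\xi)\sigma . \tag{5}$$
For $w(0)\in\mathcal U$ it has the steady state $\xi=\pi(\phi_t p)$.

*Step 3: the linearised loop.* Choose a small $N_*$-dimensional slice $x\mapsto\iota(x)$ with $\iota(0)=p$, transversal to $\mathcal K_p$. Use the moving coordinates $\xi=\pi(\phi_t\iota(x))$. In them $h(t,x)=u_{\iota(x)}(t)$, $\dot x=kL\sigma$ and $L'=\partial_tL$. With $H=\partial_xh$,
$$W(t,x)=\int_{t-1}^te^{\lambda(s-t)}H(s,x)^\top H(s,x)\,ds,\qquad \partial_tW\le H^\top H-\lambda W .$$
The error satisfies $\dot E=-(MU)E+E\,(Mu_p)$. Put $A=-\operatorname{ad}_{Mu_p}$. The linearisation at $(x,\sigma)=0$ is
$$\dot x=kL\sigma,\qquad \dot\sigma=A\sigma-M(Hx+k\sigma), \tag{6}$$
with coefficients evaluated at $x=0$. In terms of $\chi=x+LM^{-1}\sigma$ it reads
$$\begin{aligned}
\dot\chi&=-LH\chi+\big((LHL+L')M^{-1}+LM^{-1}A\big)\sigma,\\
\dot\sigma&=-kM\sigma-MH\chi+(MHLM^{-1}+A)\sigma .
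\end{aligned}$$
We have $WL=H^\top$, $\|HL\|\le\rho$, $\|A\|=O(\rho^{1/2})$ and $M+M^\top\ge I$. In the metric $W$, the coefficient of $\sigma$ in the first equation has norm $O(\rho^{3/2})$. For $V=\chi^\top W\chi+|\sigma|^2$, Young's inequality gives
$$\dot V\le-(\lambda-1)\chi^\top W\chi-\tfrac12|H\chi|^2-(k-c_0\rho^3)|\sigma|^2, \tag{7}$$
where $c_0$ depends only on $\mathfrak g$ and its inner product. The choice $k_0=c_0+\lambda$ yields $\dot V\le-(\lambda-1)V$.

*Step 4: the nonlinear terms.* These may grow with $X_d$, so we compare their growth with $\lambda$. Below, $c$ denotes exponents that depend only on $\mathfrak g$, the exosystem and $\bar w$. Constants $\gamma$ may also depend on $\lambda$ and the scenario. Both may increase from line to line.

Since $B$ solves a linear equation with bounded coefficients, $h(t,x)$ and its derivatives up to order five are bounded by $\gamma e^{ct}$. We claim that
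$$W(t,0)\ge\gamma^{-1}e^{-ct}I. \tag{8}$$
The differential at $p$ of $p'\mapsto B(t)^{-1}\phi_t(p')$ maps $\mathcal K_p$ onto $\mathcal K_{(I,w(t))}$. Both it and its inverse have norm at most $\gamma e^{ct}$. It therefore sends unit tangent vectors of the slice to vectors at distance at least $\gamma^{-1}e^{-ct}$ from the latter kernel. On the compact closure of $\{(I,w(t))\}$ the form $\int_{-1}^0|\delta u|^2ds$ has constant rank, so it dominates a fixed positive multiple of the squared distance to its kernel. Multiplying $\delta u$ by $B(t)$ costs one more exponential factor. This proves (8).

It follows that $W^{-1}$, $L$, $k$ and their first two $x$-derivatives are bounded by $\gamma e^{ct}$ for $|x|\le\gamma^{-1}e^{-ct}$. Also, $V$ and $|(x,\sigma)|^2$ are comparable up to factors $\gamma e^{ct}$. Along the nonlinear loop, therefore,
$$\dot V\le-(\lambda-1)V+\gamma e^{ct}V^{3/2}\qquad\text{as long as }\gamma e^{ct}V^{1/2}\le1 .$$
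Choose $\lambda>2c+2$. For small $V(0)$ the side condition persists and $V(t)\le V(0)e^{-(\lambda-2)t}$. This proves (U). ∎

The constants in Step 4 are locally uniform in the scenario. A single initial regulator state thus serves an open set of scenarios.

Two lemmas are needed to compute $\mathcal K_p$. The first adapts the construction by which Mitschi and Singer [15] realised semisimple groups as differential Galois groups.

**Lemma 1.** *Let $Z$ be a finite-dimensional $\mathfrak g_{\mathbb C}$-module on which $b$ acts diagonalisably. Let $r\ge1$ be an integer, and let $a\in[b,\mathfrak g_{\mathbb C}]$ be sufficiently small. For a linear map $\ell$ on $Z$, let $K$ be the space of initial values of those solutions of $\dot z=(a+t^rb)\cdot z$ that satisfy $\ell z\equiv0$. Then $K$ is invariant under $a$ and $b$.*

*Proof.* The values at time $t$ of these solutions form the space $K(t)=\bigcap_j\ker\ell_j(t)$, where $\ell_0=\ell$ and $\ell_{j+1}=\dot\ell_j+\ell_j(a+t^rb)$ are polynomial. Hence the top exterior power of $K(t)$ is spanned by a polynomial vector $\tau(t)$ with coprime entries. Since the flow transports this line,
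$$\dot\tau=(a+t^rb-g)\tau$$
for a scalar rational function $g$. Coprimality makes $g$ a polynomial, of degree at most $r$. Write $g=\beta t^r+g_1$ with $\deg g_1<r$.

Let $\tau$ have degree $n$ and leading coefficient $\tau_*$. Then $b\tau_*=\beta\tau_*$. Let $\Pi$ be the spectral projection of $b$ for $\beta$. Since $a$ is a commutator with $b$, we have $\Pi a\Pi=0$. For $\tau_0=\Pi\tau$ and $\tau_1=\tau-\tau_0$ this gives
$$t^r(b-\beta)\tau_1=-a\tau_0+\dot\tau_1+g_1\tau_1-(I-\Pi)a\tau_1,\qquad
\dot\tau_0+g_1\tau_0=\Pi a\tau_1 .$$
The first equation implies $\deg\tau_1\le n-r$. The second then forces $g_1=0$.

Suppose $n\ge1$ and compare coefficients of $t^{n-1}$ in the second equation. For $r\ge2$ we obtain $n\tau_*=0$. For $r=1$ we obtain
$$n\tau_*=-\Pi a(b-\beta)^{-1}a\,\tau_* ,$$
which is impossible for small $a$, as only finitely many exterior powers and eigenvalues occur. Thus $n=0$. So $K(t)$ is constant, and it is invariant under $a+t^rb$ for all $t$. ∎

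**Lemma 2.** *Let $\mathfrak g$ be semisimple, $\mathfrak{se}(2)$ or $\mathfrak{se}(3)$. Then $\mathfrak g_{\mathbb C}$ has generators $a,b$, with $\operatorname{ad}_b$ diagonalisable and $a\in[b,\mathfrak g_{\mathbb C}]$, such that the submodule $\mathcal W$ generated by $a\wedge b$ is all of $\Lambda^2\mathfrak g_{\mathbb C}$.*

*Proof.* We use repeatedly that a $b$-invariant subspace contains the $b$-eigencomponents of its elements.

*Semisimple case.* Choose $b$ in a Cartan subalgebra $\mathfrak h$ so that the root values $\alpha(b)$ are distinct and nonzero. Let $a=\sum_\alpha e_\alpha$ be a sum of root vectors over all roots. Then $a,b$ generate $\mathfrak g_{\mathbb C}$, and $e_\alpha\wedge b\in\mathcal W$ for all $\alpha$. From
$$e_\beta\cdot(e_\alpha\wedge b)=[e_\beta,e_\alpha]\wedge b-\beta(b)\,e_\alpha\wedge e_\beta$$
we get $e_\alpha\wedge e_\beta\in\mathcal W$ for $\beta\ne-\alpha$. Applying $e_{-\alpha}$ gives $h_\alpha\wedge e_\beta\in\mathcal W$ for $\alpha\ne\pm\beta$, where $h_\alpha$ is the coroot.

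These coroots span $\mathfrak h$ unless $\beta$ belongs to an $\mathfrak{sl}_2$ factor. In that case they span $\ker\beta$, and $b$ supplies the missing direction. Hence $\mathcal W$ contains all nonzero weight spaces, and $\Lambda^2\mathfrak g_{\mathbb C}/\mathcal W$ is a trivial module. It is zero because invariant bilinear forms on a semisimple algebra are symmetric.

*The case $\mathfrak{se}(2)$.* Take a basis with $[b,e_\pm]=\pm e_\pm$ and $[e_+,e_-]=0$, and let $a=e_++e_-$. Then $\mathcal W$ contains $e_\pm\wedge b$ and $e_-\cdot(e_+\wedge b)=e_+\wedge e_-$.

*The case $\mathfrak{se}(3)$.* Here $\mathfrak g_{\mathbb C}=\mathfrak s\ltimes\bar{\mathfrak s}$, where $\mathfrak s=\mathfrak{sl}_2$ and the bar denotes an abelian copy of the adjoint module. Let $[b,e_\pm]=\pm2e_\pm$ and $[e_+,e_-]=b$, and take $a=e_++e_-+\bar e_-$. The generated algebra contains $e_+$, $e_-+\bar e_-$ and $\bar b$, hence everything.

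The element $e_+\wedge b\in\mathcal W$ generates $\Lambda^2\mathfrak s$ under $\mathfrak s$, so $\bar e_-\wedge b\in\mathcal W$. The latter generates the summands of dimensions three and five in $\mathfrak s\otimes\bar{\mathfrak s}$. The element
$$\bar e_+\cdot(e_-\wedge b)=-(b\wedge\bar b+2e_-\wedge\bar e_+)$$
has nonzero contraction with the Killing form, and so supplies the trivial summand. Finally, $\bar e_+\cdot(\bar e_-\wedge b)=-2\bar e_-\wedge\bar e_+$ generates $\Lambda^2\bar{\mathfrak s}$. ∎

*Proof of Theorem 1.* Write a variation of (4) as $\delta B=-BD$. Then
$$\dot D=[\operatorname{ad}_v,D]+\operatorname{ad}_{\delta v},\qquad \delta u=B(\delta v-Dv). \tag{9}$$
With $\nu=\partial D$, the space $\mathcal K_p$ is therefore the solution space of
$$\dot D=\nu(v,\cdot),\qquad \mathsf P(d/dt)(Dv)=0 . \tag{10}$$
Applying $\partial$ to (9) gives $\dot\nu=v\cdot\nu$. Every constant derivation solves (10). By Proposition 1, it suffices to find one $v$ for which there are no other solutions.

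*Reduction to polynomial signals.* Differentiating the constraint in (10) repeatedly at $t=0$ gives linear equations for $D(0)$. Their coefficients are polynomials in the coefficients of $\mathsf P$ and in $v(0),\dots,v^{(q-1)}(0)$. Having only derivations as solutions is thus a Zariski open condition, and we may use complex data.

The substitution $v(t)\mapsto\epsilon v(\epsilon t)$, $D(t)\mapsto D(\epsilon t)$ replaces $\mathsf P(s)$ by $\epsilon^q\mathsf P(s/\epsilon)$, which tends to $s^q$. So it suffices to treat $\mathsf P=s^q$. Then $v$ and $Dv$ are polynomials of degree less than $q$, and we must show $\nu_0:=\nu(0)=0$.

*Case (a).* Take $a,b$ from Lemma 2, scale $a$ to be small, and let $v=a+t^rb$ with $r=q-1$. Since $\nu(v,v)=0$,
$$\frac{d}{dt}(Dv)=rt^{r-1}Db .$$
The left side has degree at most $r-1$ and $D$ is entire, so $Db$ is constant. Differentiating gives $\nu(t)(a,b)\equiv0$.

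By Lemma 1, $\nu_0$ lies in a submodule $K$ of $\operatorname{Hom}(\Lambda^2\mathfrak g_{\mathbb C},\mathfrak g_{\mathbb C})$ whose elements all vanish on $a\wedge b$. The common kernel of the elements of $K$ is a submodule of $\Lambda^2\mathfrak g_{\mathbb C}$. By Lemma 2 it is everything, so $\nu_0=0$.

*Case (b).* There are $d$ integers in $[0,4d^2)$ with distinct pairwise sums: take $2\varrho i+(i^2\bmod\varrho)$ for $0\le i<d$, with $\varrho$ a prime in $[d,2d]$ [16]. Subtracting them from $q-1$ gives exponents $n_i\in[q/2,q)$.

Let $v=\epsilon v_1$, where $v_1=\sum_i a_it^{n_i}$ and the $a_i$ form a basis of $\mathfrak g$. By (10), uniformly for complex $|t|\le 1$,
$$Dv_1=D(0)v_1+\epsilon\sum_{i<j}\Big(\frac1{n_i+1}-\frac1{n_j+1}\Big)\nu_0(a_i,a_j)\,t^{n_i+n_j+1}+O(\epsilon^2|\nu_0|).$$
The displayed exponents are distinct and at least $q$, so the corresponding Taylor coefficients of $Dv_1$ vanish. Hence $|\nu_0|=O(\epsilon|\nu_0|)$, and $\nu_0=0$ for small $\epsilon$. ∎

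## 4 The Special Case of $\mathrm{SO}(3)$

On $\mathrm{SO}(3)$ we can treat every exosystem (2). Identify $\mathfrak{so}(3)$ with $\mathbb R^3$, so that $\operatorname{ad}_v=v_\times$. Call the exosystem *elementary* in the following three cases:

1. $S=0$ (constant velocity);
2. $\operatorname{rank}C=1$ (fixed axis);
3. $\operatorname{rank}C\ge2$, and there is a vector $n\ne0$ with $\dot v=n\times v$ for all $v\in\mathcal V$ (uniform precession).

Define
$$n_0=\min_{v\in\mathcal V}\ \dim\{\theta\in\mathbb R^3:\ \theta\times v\in\mathcal V\}.$$
The minimum is attained for generic $v$. For a full exosystem, $n_0=3$.

### 4.1 Angular velocity as control input

**Proposition 2.** *Consider (1) and (2) on $\mathrm{SO}(3)$ under Assumption 1. In the three elementary cases the least order is $3$, $m+2$ and $10$, respectively. In every other case it is*
$$N_*=m+9-n_0 .$$

A non-elementary exosystem has two properties that we shall use.

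First, $|Cw|^2$ is not conserved. Otherwise observability would make $C$ injective, and $\dot v$ would be a skew linear function of $v$. This is case 1 or 3.

Second, $v\times\dot v$ is a nonzero polynomial in $w$. Otherwise, since the entries of $Cw$ are coprime, $CS=\kappa C$ for a real $\kappa$. Boundedness would give $\kappa=0$, and observability would give $S=0$.

**Lemma 3.** *Let the exosystem be non-elementary, and let $Z$ be a real orthogonal representation of $\mathrm{SO}(3)$. If a rational map $\Pi:\mathbb R^m\to Z$ satisfies $\dot\Pi=v\cdot\Pi$ along $\dot w=Sw$, then its values are fixed by $\mathrm{SO}(3)$.*

*Proof.* We use Darboux's classical divisibility argument. A real polynomial $Q(w)$ that divides $\dot Q$ satisfies $\dot Q=\kappa Q$ with $\kappa$ constant. It is therefore conserved, because trajectories are bounded.

It suffices to show that $\Pi=0$ when $Z$ is the space of harmonic polynomials of degree $l\ge1$. Suppose $\Pi=P/Q\neq0$ in lowest terms. The equation shows that $Q$ divides $\dot Q$, so $\dot P=v\cdot P$. Let $P_*$ be the homogeneous part of $P$ of highest degree. Then $v\cdot P_*=0$. Moreover $|P|^2$ is conserved, and hence so is $|P_*|^2$.

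The vectors annihilated by $v\neq 0$ form the line spanned by $Y(v)$, the harmonic part of $z\mapsto(v^\top z)^l$. For complex $v\ne0$ this part is nonzero, since $z^\top z$ does not divide a power of a linear form. As $\operatorname{rank}C\ge2$, the entries of $Y(Cw)$ are coprime. Thus $P_*=g(w)Y(Cw)$ with $g$ a polynomial, and $|P_*|^2$ is a constant multiple of $g^2|Cw|^{2l}$.

The polynomial $Q_1=|Cw|^2$ is irreducible over $\mathbb R$. Write $|P_*|^2=Q_1^jQ_2$ with $j\geq 1$ and $Q_1\nmid Q_2$. Differentiating shows that $Q_1$ divides $\dot Q_1$. So $Q_1$ is conserved, a contradiction. ∎

*Proof of Proposition 2.* We compute the rank in Proposition 1.

In case 1, $u=B(0)v$ is constant, and the rank is $3$. In case 2, $v=g(t)a$ and $u=g(t)B(0)a$. This is a product of an $m$-dimensional and a three-dimensional factor, and the rank is $m+2$. In case 3,
$$u=B(0)e^{-t(v(0)-n)_\times}v(0)=c_0+c_1\cos\omega t+c_2\sin\omega t,\qquad \omega=|v(0)-n|.$$
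Generically the $c_i$ are the images of a basis under $B(0)$, so they and $\omega$ vary independently. The rank is $10$.

Now let the exosystem be non-elementary. Split $D=\Sigma+\theta_\times$ with $\Sigma$ symmetric. By (9), the kernel is described by
$$\dot\Sigma=[v_\times,\Sigma],\qquad \dot\theta=\Sigma v,\qquad \Sigma v+\theta\times v=\delta v\in\mathcal V. \tag{11}$$

*Step 1: the possible $\Sigma$ form a representation.* Let $\mathcal S(w)$ be the space of values $\Sigma(0)$ that occur in $\mathcal K_{(I,w)}$. It is a linear image of the kernel of a polynomial matrix. Its orthogonal projector is therefore rational in $w$ on a generic set. By (11), this projector satisfies the equation in Lemma 3.

Hence $\mathcal S(w)$ is generically a subrepresentation of the symmetric matrices. There are only four of these, so it is independent of generic $w$. Either it consists of scalar matrices, or it contains all traceless symmetric matrices.

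*Step 2: $\Sigma$ is scalar.* Let $T$ be a monic polynomial, of degree $l$, such that $T(d/dt)$ annihilates all products of two components of signals in $\mathcal V$. By (11), it annihilates
$$v^\top\Sigma\dot v=\tfrac12\tfrac{d}{dt}(v^\top\delta v).$$
Regard $T(d/dt)(v^\top\Sigma\dot v)$ as a polynomial in $w$ that is linear in $\Sigma$. Only the differentiation of $\Sigma$ raises its degree, and $v^\top v_\times=0$. Its highest part is therefore
$$(-1)^l\,v^\top\Sigma\,v_\times^{\,l}\dot v. \tag{12}$$
If $\mathcal S$ contained all traceless symmetric matrices, (12) would vanish for all of them and all $w$. But $v$ and $v_\times^{\,l}\dot v$ are generically nonzero. Their symmetrised product has rank one or two, so it is not a multiple of $I$. This is a contradiction. Thus $\Sigma=\kappa I$ with $\kappa$ constant.

*Step 3: $\kappa=0$.* Otherwise, after rescaling, there is a $\theta(t)$ with
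$$\dot\theta=v,\qquad \theta\times v\in\mathcal V. \tag{13}$$
Write $v=\sum_\omega a_\omega e^{i\omega t}$. A generic $v$ has no fixed axis, and has $a_\omega\ne0$ at every frequency of $S$. Boundedness of $\theta\times v$ gives $a_0\times v\equiv0$. So $a_0=0$, and zero is not a frequency.

Let $a$ be the coefficient at the highest frequency $\bar\omega$. Suppose some $a_\omega$ with $\omega>0$ is not a complex multiple of $a$, and take the largest such $\omega$. Then $\theta\times v$ has the nonzero coefficient
$$\Big(\frac1{i\bar\omega}-\frac1{i\omega}\Big)\,a\times a_\omega$$
at frequency $\bar\omega+\omega$, contrary to (13). Hence $a_\omega=c_\omega a$ for all $\omega>0$.

The mean of $\theta\times v$ is now $\big(\sum_{\omega>0}2|c_\omega|^2/(i\omega)\big)\,a\times\bar a$, and it must vanish. So $a$ is a multiple of a real vector, and $v$ has a fixed axis. This is again a contradiction.

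For generic $w$, the kernel therefore consists of the constant $\theta$ with $\theta\times v\in\mathcal V$. Its dimension is $n_0$. ∎

### 4.2 Torque as control input

Consider the rigid body of [1],
$$\dot R=R\Omega_\times,\qquad J\dot\Omega=-\Omega\times J\Omega+\Gamma . \tag{14}$$
The unknown inertia $J$ ranges over a nonempty open set with compact closure in the positive definite symmetric matrices. It replaces $M$ in the definition of a scenario. The regulator now reads $y$ and $\dot y$, and its output is $\Gamma$.

**Proposition 3.** *Under Assumption 1, for every non-elementary exosystem, the least order for (14) is $m+9-n_0$. In particular, it is $3q+6$ for a full exosystem with $q\ge2$ modes.*

*Proof.* With $B=X_d^\top\in\mathrm{SO}(3)$, the steady-state torque is the output of
$$\dot J=0,\qquad \dot B=-Bv_\times,\qquad\dot w=Sw,\qquad u=JB\dot v+Bv\times JBv .$$
This generator has dimension $m+9$.

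*The rank.* Put $\delta B=-B\theta_\times$, so that $\dot\theta=v\times\theta+\delta v$. At every point, a constant $\theta$ with $\delta v=\theta\times v\in\mathcal V$ and $\delta J=0$ lies in the kernel. So the rank is at most $m+9-n_0$.

We prove equality at $J=I$ and generic $w$. By analyticity it then holds generically. With $\Sigma=B^\top\delta J\,B$, the kernel equations at $J=I$ are
$$\dot\Sigma=[v_\times,\Sigma],\qquad \Sigma\dot v+v\times\Sigma v+\delta\dot v-\theta\times\dot v=0. \tag{15}$$
Step 1 of the preceding proof applies unchanged. The inner product of (15) with $\dot v$ gives
$$v^\top\Sigma v_\times\dot v-\dot v^\top\Sigma\dot v=\dot v^\top\delta\dot v .$$
Applying $T(d/dt)$ annihilates the right side. On the left it produces the highest part $(-1)^lv^\top\Sigma v_\times^{\,l+1}\dot v$. As in Step 2, we conclude that $\Sigma=\kappa I$.

Now put $z=\dot\theta+\kappa v$. By (15),
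$$\dot z=v\times z,\qquad z^\top v=v^\top(\delta v+\kappa v).$$
By Lemma 3, the possible values of $z(0)$ generically form either $\{0\}$ or $\mathbb R^3$. The second is impossible, because $T(d/dt)(z^\top v)$ must vanish and has highest part $z^\top(-v_\times)^{l-1}\dot v$. So $z=0$, which gives $\dot\theta=-\kappa v$ and $\theta\times v\in\mathcal V$. Step 3 yields $\kappa=0$, and the kernel has dimension $n_0$.

*The rank is the least order.* Steps 1 and 2 of the proof of Proposition 1 apply to this generator as written. Its flow is distal and has compact orbit closures, which are therefore minimal [17]. So an orbit of maximal rank has its closure in the set of maximal rank, and (8) holds.

Use (5) with $\varepsilon=\log E$ and $\sigma=\dot\varepsilon+\lambda\varepsilon$. The linearised loop consists of $\dot\varepsilon=-\lambda\varepsilon+\sigma$ and of (6), with $M=J^{-1}$, a bounded matrix $A$, and an extra term $A_1\varepsilon$ in $\dot\sigma$. The bounds on $A$ and $A_1$ depend only on $\lambda$, $\bar w$ and the fixed problem data.

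The extra term adds at most $\tfrac12|H\chi|^2+|\sigma|^2+c_1|\varepsilon|^2$ to (7), where $k$ is now multiplied by the least eigenvalue of $2J^{-1}$. Also,
$$\tfrac{d}{dt}|\varepsilon|^2\le-(2\lambda-1)|\varepsilon|^2+|\sigma|^2 .$$
For large $k_0$, the function $V+c_1|\varepsilon|^2$ therefore decays at rate $\lambda-1$. Step 4 of the proof of Proposition 1 completes the argument. ∎

## 5 Examples

The simulations in [1] use the velocity $(\cos t,\,2\cos5t,\,3\cos7t)$. Its minimal exosystem has $m=6$, with one frequency on each coordinate axis. The condition $\theta\times v\in\mathcal V$ forces $\theta$ to be parallel to all three axes, so $n_0=0$. The regulator of [1], which knows the model and the absolute state, has six states. Robust error feedback needs exactly **15**, whether the unknown is the input gain or the inertia. If each frequency may occur on every axis, it needs 24.

The order also depends on the polarisation of the signal. For $0\le\beta\le1$, let
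$$\mathcal V=\{\operatorname{Re}\big(z\,(1,i\beta,0)\,e^{i\omega t}\big):z\in\mathbb C\},\qquad\omega\neq0 .$$
This is a single oscillator, so $m=2$. By Proposition 2, the least order is 4 for $\beta=0$, 11 for $0<\beta<1$, and 10 for $\beta=1$.

## 6 Conclusion

For the groups and exosystems of Theorem 1, robust error feedback requires exactly $d^2-\dim\operatorname{Der}\mathfrak g$ states beyond the linear count. On $\mathrm{SO}(3)$ the least order under an unknown gain is determined for every harmonic exosystem. Under an unknown inertia, with the error rate measured, it is determined for every non-elementary one.

The matching regulators are local and may need large gains. We have not determined whether the same orders allow almost global convergence, or how many states an exact measurement of the absolute state can save.
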